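# Instability and best decay rate of pseudo-backstepping for the linearized Korteweg–de Vries equation with right endpoint controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the effect of the damping parameter $\lambda$ on the controller and observer that Batal and Özsarı designed for the linearized Korteweg–de Vries (KdV) equation on $(0,L)$. Their kernel $k$ omits the boundary condition $k_y(x,0)=0$, and stability is known for small $\lambda$. We prove that, for every fixed $L$, the closed loop is unstable for all sufficiently large $\lambda$. For the design with two controllers, the leading term of the growth rate is $\frac{3}{eL}|k_y(L,0)|$, and this omitted trace oscillates with amplitude $e^{L\lambda^{1/3}/2}$, up to a power of $\lambda$. For the same design, as $L\to\infty$, both the instability threshold and the best decay rate over all $\lambda>0$ are asymptotic to $2\sqrt3\,(\log L/L)^2$. The proofs rest on a contour integral formula for the kernel. We also show that the design with one controller and one measurement is unstable for large $\lambda$.

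## 1. Introduction

This paper concerns the linearized KdV equation with two inputs at the right endpoint:

$$
\begin{cases}u_t+u_x+u_{xxx}=0&\text{in }(0,L)\times\mathbb R_+,\\ u(0,t)=0,\quad u(L,t)=U(t),\quad u_x(L,t)=V(t).\end{cases}\tag{1}
$$

When $U=V=0$ and $L$ is a critical length, some solutions do not decay [9]. The usual backstepping construction of a feedback leads here to an overdetermined kernel model. The *pseudo-backstepping* method of Özsarı and Batal [7] drops the condition $k_y(x,0)=0$. For a parameter $\lambda>0$, it uses the solution of

$$
\begin{cases}k_{xxx}+k_{yyy}+k_x+k_y=-\lambda k,\qquad 0\le y\le x\le L,\\ k(x,x)=k(x,0)=0,\qquad k_x(x,x)=\lambda x/3.\end{cases}\tag{2}
$$

In [1], Batal and Özsarı turned this into an output feedback based on the measurements $u_x(0,t)$ and $u_{xx}(0,t)$. Let $\tilde k$ solve (2) with a second parameter $\tilde\lambda>0$, and put $p(x,y)=\tilde k(L-y,L-x)$. Their observer has the boundary conditions of (1) and solves

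$$
\hat u_t+\hat u_x+\hat u_{xxx}+p_y(x,0)\,(u-\hat u)_x(0,t)-p(x,0)\,(u-\hat u)_{xx}(0,t)=0.\tag{3}
$$

Their controllers are

$$
U(t)=\int_0^Lk(L,y)\hat u(y,t)\,dy,\qquad V(t)=\int_0^Lk_x(L,y)\hat u(y,t)\,dy.\tag{4}
$$

When $\hat u=u$, the invertible transformation $w=Tu:=u-\int_0^xk(x,y)u(y)\,dy$ gives the target system

$$
\begin{cases}w_t+w_x+w_{xxx}+\lambda w=g(x)\,w_x(0,t),\qquad g(x):=k_y(x,0),\\ w(0,t)=w(L,t)=w_x(L,t)=0.\end{cases}\tag{5}
$$

The energy method of [1,7] yields the decay rate $\lambda-\frac12\|g\|_{L^2}^2$, which is positive for small $\lambda$. This is only a sufficient condition. It ignores the oscillation of $g$, and it leaves open the possibility that the same feedback decays rapidly when $\lambda$ is large.

**Problem 1.** *Is the smallness of $\lambda$ required by the feedback, or only by the proof? What is the best decay rate that (3)–(4) can deliver?*

We show that the restriction belongs to the feedback, and we find the best rate on long domains.

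### 1.1. Further remarks on the literature

From the left endpoint, backstepping gives any prescribed decay rate, both with state feedback [2] and with output feedback [5]. From the right endpoint, Coron and Lü [3] obtained arbitrary rates at noncritical lengths by a Fredholm transformation. Sharp decay rates of the uncontrolled equation near a critical length were found by Niu and Xiang [6].

The closest works are [1,7] and their extension to higher order Schrödinger equations [8]. All three prove stability for small damping. We know of no earlier instability result for these feedbacks, and of no upper bound on their decay rate.

The reduction of an eigenvalue problem to a condition on three exponentials is classical, and was used for KdV by Rosier [9]. Our kernel formula comes from the classical device of substituting in the Laplace variable. It is a third order counterpart of the closed-form kernels for the heat equation in [10].

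### 1.2. Notation, preliminaries, and main results

We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ when also $Y\lesssim X$. The constants are absolute, except that they may depend on $L$ when $L$ is declared fixed. We use two facts about semigroups [4, Corollary III.3.16 and Theorem V.1.11].

* **Miyadera–Voigt.** Let $A$ be a generator and let $Q$ be $A$-bounded. If $\int_0^{t_0}\|Qe^{tA}w\|\,dt\le\frac12\|w\|$ on $D(A)$ for some $t_0>0$, then $A+Q$ is a generator with domain $D(A)$.
* **Gearhart–Prüss.** A semigroup on a Hilbert space is exponentially stable if the resolvent of its generator exists and is bounded on the open right half-plane.

Let $\omega(\lambda,L)$ be the growth bound of (5) in $L^2(0,L)$. By Lemma 1 below, the plant-observer system (1), (3), (4) has growth bound $\max\{\omega(\lambda,L),\omega(\tilde\lambda,L)\}$ in the norms of [1]. The best decay rate of the design is therefore $-\omega_*(L)$, where

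$$\omega_*(L)=\inf_{\lambda>0}\omega(\lambda,L).$$

**Theorem 1 (large damping).** *Fix $L>0$ and set*

$$M=\frac{3^{5/6}\,\Gamma(4/3)}{\pi}\,\lambda^{2/9}L^{-4/3}e^{L\lambda^{1/3}/2}.$$

*As $\lambda\to\infty$,*

$$k_y(L,0)=-M\Big(\cos\big(\tfrac{\sqrt3}{2}L\lambda^{1/3}+\tfrac{2\pi}{9}\big)+o(1)\Big),\tag{6}$$

$$\omega(\lambda,L)=\frac{3}{eL}|k_y(L,0)|+o(M),\qquad \omega(\lambda,L)\asymp|k_y(L,0)|+(\lambda^{1/3}M)^{2/3}.\tag{7}$$

*In particular, $\omega(\lambda,L)\to+\infty$, and the lower and upper limits of $\log\omega(\lambda,L)/(L\lambda^{1/3})$ are $1/3$ and $1/2$. Moreover, $\omega_*(L)$ is finite.*

**Theorem 2 (long domains).** *Set $\Lambda_L=2\sqrt3\,(\log L/L)^2$. For each $\varepsilon\in(0,1)$ there is $L_0$ such that the following hold for all $L\ge L_0$, critical or not.*

1. *If $0<\lambda\le(1-\varepsilon)\Lambda_L$, then $\omega(\lambda,L)\le-(1-\varepsilon)\lambda$.*
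2. *If $\lambda\ge(1+\varepsilon)\Lambda_L$, then (5) has an eigenvalue with positive real part.*
3. *For every $\lambda>0$, $\omega(\lambda,L)\ge-\lambda-\varepsilon\Lambda_L$.*

*Consequently, $-\omega_*(L)\sim\Lambda_L$ as $L\to\infty$.*

Section 4 of [1] treats a reduced design, in which $V=0$ and the term with $p_y$ is removed from (3).

**Theorem 3 (single controller).** *Fix $L>0$. For all sufficiently large $\lambda$ and every $\tilde\lambda>0$, the reduced design has a nonzero complex solution $u=\hat u=e^{\mu t}f(x)$ with*

$$\operatorname{Re}\mu\gtrsim M^{2/5}\qquad\text{and}\qquad\operatorname{Re}\mu\ge(1+o(1))\frac{3}{eL}|k_y(L,0)|.$$

The constant $3/(eL)$ has a heuristic explanation, which the proofs do not use. A wave of large wavenumber $\xi$ crosses the domain leftwards in time $L/(3\xi^2)$. The trace term in (5) regenerates it at $x=L$ with gain $|g(L)|/\xi^2$. The resulting growth rate $\frac{3\xi^2}{L}\log(|g(L)|/\xi^2)$ is largest at $\xi^2=|g(L)|/e$.

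Throughout, $P(s)=s^3+s$, $c=1/\sqrt3$ and $q=2c^3$. Then

$$P'(s)=3(s-ic)(s+ic),\qquad P(s)-iq=(s-ic)^2(s+2ic),$$

and $\operatorname{Re}P(x+iy)=x(x^2+1-3y^2)$. Let $\Pi=\{x+iy:\ y>\sqrt{(1+x^2)/3}\}$.

The set $\{\operatorname{Re}P<0\}$ has three components. For $\nu>0$, each contains one root of $P(s)=-\nu$. By continuity, the same holds whenever $\operatorname{Re}\nu>0$. We then label the roots so that

$$s_1,\overline{s_2}\in\Pi\cap\{\operatorname{Re}s>0\},\qquad \rho:=-\operatorname{Re}s_3>0,\qquad 3(\operatorname{Im}s_3)^2<1+\rho^2.\tag{8}$$

The formula for $\operatorname{Re}P$ gives

$$\operatorname{Re}\nu\le\rho\,|P'(s_3)|,\qquad \operatorname{Re}\nu\le3|s_1|^2\operatorname{Re}s_1.\tag{9}$$

## 2. Linearized model with two controllers

### 2.1. Wellposedness and spectrum

Let $Aw=-w'-w'''$ on $D(A)=\{w\in H^3(0,L):w(0)=w(L)=w'(L)=0\}$. Put $\mathcal Cw=w'(0)$ and $\mathcal A=A+g\,\mathcal C$. Then (5) reads $w_t=(\mathcal A-\lambda)w$.

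**Lemma 1.** *The operator $\mathcal A$ generates a strongly continuous semigroup. For $\hat u_0\in L^2$ and $u_0-\hat u_0\in D(A)$, the system (1), (3), (4) has growth bound $\max\{\omega(\lambda,L),\omega(\tilde\lambda,L)\}$ in the norm $\|\hat u\|_{L^2}+\|u-\hat u\|_{H^3}$.*

*Proof.* The operator $A$ generates a contraction semigroup [9], and the energy identity gives

$$\int_0^\infty|\mathcal Ce^{tA}w|^2\,dt\le\|w\|_{L^2}^2.\tag{10}$$

Hence the Miyadera–Voigt theorem applies. Integration by parts shows that $\mathcal A^*\psi=\psi'+\psi'''$, with domain

$$\psi\in H^3,\qquad\psi(0)=\psi(L)=0,\qquad\psi'(0)=\int_0^Lg\psi\,dx.\tag{11}$$

Following [1], write $u-\hat u=\tilde w-\int_0^xp(x,y)\tilde w(y)\,dy$. Then $\tilde w_t+\tilde w_x+\tilde w_{xxx}+\tilde\lambda\tilde w=0$, with

$$\tilde w(0)=\tilde w(L)=0,\qquad \tilde w_x(L)=\int_0^Lp_x(L,y)\tilde w(y)\,dy.$$

Since $p_x(L,y)=-\tilde k_y(L-y,0)$, the reflection $x\mapsto L-x$ turns this system into the adjoint of (5) with parameter $\tilde\lambda$. Its growth bound is therefore $\omega(\tilde\lambda,L)$. This also holds in the graph norm, which is equivalent to the $H^3$ norm.

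By [1], $T\hat u$ solves (5) with a source consisting of fixed smooth functions multiplied by $\tilde w_x(0,t)$ and $\tilde w_{xx}(0,t)$. The system is thus triangular with bounded coupling, and Duhamel's formula gives the claim. ∎

Let $G(s)=\int_0^Le^{-sx}g(x)\,dx$. For $\nu\ne\pm iq$, the roots $s_j$ of $P(s)=-\nu$ are distinct. Set

$$E_j=e^{-s_jL},\quad S_j=s_j+G(s_j),\quad \mathcal D=E_3(S_2-S_1)+E_1(S_3-S_2)+E_2(S_1-S_3).\tag{12}$$

Note that $E_1E_2E_3=1$.

**Lemma 2.** *A number $\nu\ne\pm iq$ is an eigenvalue of $\mathcal A$ if and only if $\mathcal D=0$. In that case $\omega(\lambda,L)\ge\operatorname{Re}\nu-\lambda$. If $\eta>0$ and $\mathcal D\neq0$ on $\{\operatorname{Re}\nu\ge\eta\}$, then $\omega(\lambda,L)\le\eta-\lambda$.*

*Proof.* The operator $\mathcal A$ is real and has compact resolvent, so it has the same eigenvalues as $\mathcal A^*$. For $\psi=\sum c_je^{-s_jx}$, the conditions (11) read $\sum c_j=\sum c_jE_j=\sum c_jS_j=0$. The determinant of this system is $\pm\mathcal D$.

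For the last claim, put $H(\nu)=\mathcal C(\nu-A)^{-1}g$. By (10), $H$ is the Laplace transform of an $L^2$ function, so it tends to zero at infinity in $\{\operatorname{Re}\nu\ge\eta\}$. It omits the value $1$ there, since otherwise $(\nu-A)^{-1}g$ would be an eigenfunction of $\mathcal A$. Thus $(1-H)^{-1}$ is bounded there. By (10), so is

$$(\nu-\mathcal A)^{-1}=(\nu-A)^{-1}+(1-H)^{-1}(\nu-A)^{-1}g\;\mathcal C(\nu-A)^{-1}.$$

The Gearhart–Prüss theorem finishes the proof. ∎

### 2.2. The kernel

Let $b=\alpha+i\beta$ be the root of $P(b)=iq-\lambda$ in the first quadrant, and put $\ell=\alpha L$. By (8), $\beta>c$. The imaginary and real parts of this equation give

$$3\alpha^2=(\beta-c)^2\,\frac{\beta+2c}{\beta},\qquad\lambda=\alpha(3\beta^2-1-\alpha^2).$$

It follows that

$$\alpha\le\beta-c\le\sqrt3\,\alpha,\qquad\lambda\asymp\alpha^2\beta,\qquad-\operatorname{Re}P'(b)=\frac{2(\beta^3-c^3)}{\beta}\asymp\alpha\beta.\tag{13}$$

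With $\chi(t)=\min(t^{1/2},t^{1/3})$, we also get

$$\alpha\asymp\chi(\lambda),\qquad\text{and}\qquad\lambda\sim2\sqrt3\,\alpha^2\ \text{ as }\lambda\to0.\tag{14}$$

Let $r(s)=\min|s\mp ic|$ and $K=\{r\le C_0\alpha\}$, where $C_0\ge3$ is a large absolute constant. The equation $P(s+d)=P(s)+\lambda$ reads

$$P'(s)d+(3sd^2+d^3-\lambda)=0.$$

Suppose $r\ge C_0\alpha$ and $|d|=\alpha$. The first term has modulus $\asymp\alpha r(1+r)$, and the second is $O(\alpha^2(1+r))$. By Rouché's theorem, exactly one solution has $|d|<\alpha$. This defines an analytic function $\sigma(s)=s+d$ outside $K$, with

$$P(\sigma)=P(s)+\lambda,\qquad|\sigma-s|\le\min\Big(\alpha,\frac{2\lambda}{|P'(s)|}\Big),\qquad\sigma-s\sim\frac{\lambda}{3s^2}\ \text{ at }\infty.\tag{15}$$

**Lemma 3.** *The only $C^3$ solution of (2) is*

$$k(x,y)=-\frac1{2\pi i}\oint e^{sx-\sigma(s)y}\,ds,\tag{16}$$

*where the contour is a large positively oriented circle.*

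*Proof.* The PDE follows from $P(s)-P(\sigma)=-\lambda$, and $k(x,0)=0$ by Cauchy's theorem. On the diagonal, $e^{(s-\sigma)x}=1-\frac{\lambda x}{3s^2}+O(s^{-3})$. This gives $k(x,x)=0$ and $k_x(x,x)=\lambda x/3$.

Now let $k$ be any $C^3$ solution. For $f\in H^3$ with $f(0)=0$, integration by parts gives

$$(P(\partial)+\lambda)Tf=TP(\partial)f+g\,f'(0).$$

Also, $Tf$ and $f$ have the same derivatives of order at most two at $0$. Let $\phi_\mu$ solve $(P(\partial)+\mu)\phi=0$ with $\phi(0)=\phi'(0)=0$ and $\phi''(0)=1$. Uniqueness for ODEs yields

$$T\phi_\mu=\phi_{\mu+\lambda},\qquad T\phi_\mu'=\phi'_{\mu+\lambda}+\phi_{\mu+\lambda}*g.\tag{17}$$

When the roots $z_j$ of $P(z)=-\mu$ are distinct, $\phi_\mu(y)=\sum e^{z_jy}/P'(z_j)$.

Fix $x$, let $f(y)$ be the difference of two solutions at $(x,y)$, and put $F(z)=\int_0^xf(y)e^{zy}dy$. By (17), $\sum F(z_j)/P'(z_j)=0$. If $z_1>0$, the other two roots are $-z_1/2\pm i\sqrt{1+3z_1^2/4}$, and $|P'(z_1)/P'(z_j)|\le1$.

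Since $F$ is bounded on the closed left half-plane, it is therefore bounded on $\mathbb R_+$. It has exponential type, so the Phragmén–Lindelöf principle in the two remaining quadrants shows that $F$ is constant. As $F(-\infty)=0$, we get $f=0$. ∎

The next lemma describes $g$ uniformly in $\lambda$. Its main point is the lower bound on $\operatorname{Re}J$, which excludes cancellation.

**Lemma 4.** *There is a complex measure $m=m_++m_-+m_0$ on $K$, of total variation $O(\alpha^2)$, such that*

$$g(x)=\int e^{\zeta x}\,dm(\zeta),\qquad\sigma(s)-s=\int\frac{dm(\zeta)}{s-\zeta}\quad(s\notin K).\tag{18}$$

*The measure $m_0$ is supported in $\{\operatorname{Re}\zeta\le0\}$, and $m_-$ is the complex conjugate of the reflection of $m_+$ in the real axis. Finally,*

$$\int f\,dm_+=\frac1{2\pi i}\int_0^\alpha f(b-\tau)J(\tau)\,d\tau,\qquad\operatorname{Re}J(\tau)\asymp|J(\tau)|\asymp\chi(\lambda\tau/\alpha).\tag{19}$$

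*Proof.* Put $v(s)=P(s)+\lambda$. On the segment $[i\beta,b]$ we have $|P'|\lesssim\alpha\beta$ and $-\operatorname{Re}P'\ge-\operatorname{Re}P'(b)$. Hence (13) gives

$$\operatorname{Re}v(b-\tau)\asymp|v(b-\tau)-iq|\asymp\lambda\tau/\alpha,\qquad0<\tau\le\alpha.\tag{20}$$

*Step 1: continuation of $\sigma$.* In the first quadrant, $\operatorname{Re}v$ vanishes on the graph $3y^2=1+x^2+\lambda/x$ and is positive below it. Since $P'\neq0$ there, $\operatorname{Im}v$ is strictly monotone along this graph. It tends to $-\infty$ as $x\to0$ and equals $q$ at $b$.

Let $\Sigma$ consist of $[i\beta,b]$, followed by the part of the graph with $x\ge\alpha$.

* Between $\Sigma$ and its mirror image we have $\operatorname{Re}v>0$. There we let $\sigma$ be the root of $P(\sigma)=v$ with positive real part. By (8), this root is unique and equals $-s_3$ for $\nu=v$.
* Above $\Sigma$ we have $v\notin i[q,\infty)$. There we let $\sigma$ be the root in $\Pi$. There is exactly one, because $P(\partial\Pi)=i[q,\infty)$ and the count is one at $v=0$.
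* Below the mirror image we set $\sigma(\bar s)=\overline{\sigma(s)}$.

On the curved part of $\Sigma$ we have $v\in i(q,\infty)$. The roots then have the form $\pm x+iy\in\partial\Pi$ and $-2iy$, with $x>0$. The limit of $\sigma$ from below is $x+iy$. Just above the curve $\operatorname{Re}v<0$, so the root in $\Pi$ has positive real part, and its limit is also $x+iy$.

Thus $\sigma$ is analytic in the right half-plane slit along $[i\beta,b]$ and its mirror image. Both slits lie in $K$. This function agrees with (15) for large real $s$, and hence on the connected set $\{\operatorname{Re}s>0\}\setminus K$.

*Step 2: the jump.* For $s$ in the first quadrant, $\sigma$ lies in $\{y\ge-\sqrt{(1+x^2)/3}\}$. This set has positive distance from $-2ic$. The factorization of $P-iq$ therefore gives

$$|\sigma-ic|\asymp\chi(|v-iq|).\tag{21}$$

For $s\in K$ in the first quadrant, $|v-iq|\lesssim\lambda$. By (21) and symmetry, $|\sigma-s|\lesssim\alpha$ on $K\cap\{\operatorname{Re}s>0\}$.

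Let $\sigma^-$ and $\sigma^+$ be the limits of $\sigma$ at $b-\tau$ from below and from above, and set $J=\sigma^--\sigma^+$. Write $\chi=\chi(\lambda\tau/\alpha)$. By (20) and (21), $|J|\lesssim\chi$.

Since $\sigma^+\in\Pi$ and $\operatorname{Re}v>0$, we have $\operatorname{Re}\sigma^+<0$. Then (9) gives

$$\operatorname{Re}J\ge\operatorname{Re}\sigma^-\ge\frac{\operatorname{Re}v}{|P'(\sigma^-)|}\gtrsim\frac{\chi^2(1+\chi)}{\chi(1+\chi)}=\chi.$$

*Step 3: the measure.* By (16) and Cauchy's formula, (18) holds for $dm=\frac{1}{2\pi i}(\sigma(\zeta)-\zeta)\,d\zeta$ on a contour closely surrounding $K$. Shrink this contour onto the two slits and the boundary of $K\cap\{\operatorname{Re}\zeta\le0\}$. This is allowed because $\sigma$ is algebraic and bounded near these sets.

The slits give $m_\pm$. The remaining part has length $O(\alpha)$ and density $O(\alpha)$, and it gives $m_0$. ∎

Define

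$$B=\int e^{\zeta L}\,dm_+=\frac{e^{bL}}{2\pi i}\int_0^\alpha J(\tau)e^{-\tau L}\,d\tau.$$

By (19), for all $\lambda$ and $L$,

$$\int|e^{\zeta L}|\,d|m_\pm|\asymp|B|,\qquad\int|e^{\zeta L}|\,d|m_0|\lesssim\alpha^2.\tag{22}$$

Let $\ell\ge1$. The ratio $\chi(\lambda\tau/\alpha)/\chi(\lambda/\ell)$ is at most $1+\tau L$, and it is at least $(\tau L)^{1/2}$ when $\tau\le1/L$. Hence $|B|\asymp e^\ell\chi(\lambda/\ell)/L$, and

$$\alpha^2\ell^{-3/2}e^\ell\lesssim|B|\lesssim\alpha^2e^\ell,\qquad\int|\zeta-b||e^{\zeta L}|\,d|m_+|\lesssim\frac{|B|}{L}.\tag{23}$$

As $\ell\to\infty$, it follows that $g(L)=2\operatorname{Re}B+o(|B|)$ and $g'(L)=2\operatorname{Re}(bB)+o(\beta|B|)$. Since $\alpha\le\beta$, we obtain for large $\ell$

$$|g(L)|+|g'(L)|/\beta\asymp|B|.\tag{24}$$

Finally, set

$$R(s)=\int\frac{e^{\zeta L}}{\zeta-s}\,dm(\zeta).$$

By (18), $s+G(s)=\sigma(s)+e^{-sL}R(s)$ outside $K$. Suppose that no root $s_j$ lies in $K$, and write $\sigma_j=\sigma(s_j)$ and $R_j=R(s_j)$. Then (12) becomes

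$$
\begin{aligned}\mathcal D={}&E_3(\sigma_2-\sigma_1)+E_1(\sigma_3-\sigma_2)+E_2(\sigma_1-\sigma_3)\\&+E_3^{-1}(R_1-R_2)+E_1^{-1}(R_2-R_3)+E_2^{-1}(R_3-R_1).\end{aligned}\tag{25}
$$

### 2.3. Instability for large damping

In the next two lemmas, both $\lambda$ and $L$ may vary.

**Lemma 5.** *Let $\operatorname{Re}\nu>0$ and $\operatorname{Im}\nu\ge0$. Suppose that $\ell\to\infty$ and $|s_1|\sim\xi$, where $\xi/\beta\to\infty$. Then*

$$\frac{\mathcal D}{E_3(s_2-s_1)}=1-E_1\Phi+o(1),$$

*where*

$$\Phi=\frac{\kappa}{\xi^2}\Big(g(L)-(1+o(1))\frac{g'(L)}{s_2}\Big)+O\Big(\frac{\beta^2|B|}{\xi^4}\Big),\qquad\kappa=\frac{\xi^2(s_3-s_1)}{(s_1-s_2)s_1s_3},\quad|\kappa|\to1.$$

*Proof.* The roots are asymptotic to the cube roots of $-\nu$. Thus $|s_j|\sim\xi$, $|s_i-s_j|\sim\sqrt3\,\xi$ for $i\ne j$, and eventually $\operatorname{Re}s_2\ge\xi/3$. Since $|\zeta|\lesssim\beta$ on $K$, we have $|R_j|\lesssim|B|/\xi$ and

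$$R_j=-g(L)/s_j-g'(L)/s_j^2+O(\beta^2|B|\xi^{-3}).$$

Divide (25) by $E_3(s_2-s_1)$, using $1/E_3=E_1E_2$ and $|E_1|\le1$. By (23), the terms that contain a factor $E_2$ are $O(e^{\ell-\xi L/3})$. This is $o(1)$, because $\xi L/\ell\to\infty$.

The two other terms give $1+o(1)-E_1\Phi$, with $\Phi=(R_3-R_1)/(s_1-s_2)$. It remains to insert the expansion of $R_j$ and to use $1/s_1+1/s_3=-s_2/(1+s_2^2)$. ∎

**Lemma 6.** *Suppose that $\ell\to\infty$ and $|B|/\beta^2\to\infty$. Choose $\xi>0$ so that*

$$\varphi:=\xi^{-2}g(L)-e^{i\pi/6}\xi^{-3}g'(L)$$

*has modulus $e$. Then $\xi^2\asymp|g(L)|+(\beta|B|)^{2/3}$, and $\mathcal A$ has an eigenvalue with $\operatorname{Re}\nu\sim3\xi^2/L$.*

*Proof.* Such a $\xi$ exists by (24) and continuity. Since $g$ is real, $|g(L)|\xi^{-2}+|g'(L)|\xi^{-3}\asymp1$. Together with (24) and $|B|\ge\beta^2$, this gives the size of $\xi$. In particular $\xi^3\gtrsim\beta|B|$, so $\xi/\beta\to\infty$ and $\beta^2|B|\xi^{-4}\to0$.

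Take $s_1=i\xi+\theta/L$ and $\nu=-P(s_1)$, with $\theta$ in a compact subset of $\{\operatorname{Re}\theta>0\}$. Then $s_2\sim\xi e^{-i\pi/6}$, and $\kappa$ tends to a constant $\kappa_0$ of modulus one. Lemma 5 gives, uniformly in $\theta$,

$$\frac{\mathcal D}{E_3(s_2-s_1)}=1-\kappa_0\varphi\,e^{-i\xi L}e^{-\theta}+o(1).$$

By Rouché's theorem, there is a zero with $\operatorname{Re}\theta=1+o(1)$ and $\operatorname{Im}\theta$ bounded. At this zero, $\operatorname{Re}\nu\sim3\xi^2/L$. ∎

*Proof of Theorem 1.* Fix $L$ and let $\lambda\to\infty$. Then $b=\lambda^{1/3}e^{i\pi/3}+O(\lambda^{-1/3})$. For fixed $\tau>0$,

$$v(b-\tau)\sim3\tau\lambda^{2/3}e^{-i\pi/3},\qquad J(\tau)\sim(3\tau\lambda^{2/3})^{1/3}\big(e^{-i\pi/9}-e^{5i\pi/9}\big).\tag{26}$$

The last bracket equals $-i\sqrt3\,e^{2\pi i/9}$. Dominated convergence, justified by (19), gives

$$2B\sim-M\exp\Big(i\big(\tfrac{\sqrt3}2L\lambda^{1/3}+\tfrac{2\pi}9\big)\Big).$$

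This proves (6).

*Lower bound.* Put $W=(\beta|B|)^{2/3}$. Then $W\asymp(\lambda^{1/3}M)^{2/3}$, so $\lambda=o(W)$ and $W=o(M)$. Lemmas 2 and 6 give $\omega\gtrsim|g(L)|+W$.

Along any sequence with $|g(L)|/W\to\infty$, the second term of $\varphi$ tends to zero. Then $\xi^2\sim|g(L)|/e$, and $\omega\ge(1+o(1))\frac3{eL}|g(L)|$.

*Upper bound.* Fix $\varepsilon>0$ and let

$$\operatorname{Re}\nu\ge\eta:=(1+\varepsilon)\frac{3}{eL}|g(L)|+C_\varepsilon W.$$

By symmetry we may assume $\operatorname{Im}\nu\ge0$. Since $|\nu|/\lambda\to\infty$, Lemma 5 applies uniformly, with $\xi=|s_1|$. By (9), $|E_1|\le\exp(-L\eta/(3\xi^2))$.

For $a>0$ we have $\sup_{t>0}te^{-at}=1/(ea)$ and $\sup_{t>0}t^{3/2}e^{-at}\lesssim a^{-3/2}$. Therefore

$$|E_1\Phi|\le(1+o(1))\frac{3|g(L)|}{eL\eta}+C\Big(\frac{W}{L\eta}\Big)^{3/2}.$$

If $C_\varepsilon$ is large, the right side stays below a constant less than one. So $\mathcal D\ne0$, and $\omega\le\eta$ by Lemma 2.

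The two bounds give (7). By (6), $g(L)$ vanishes at arbitrarily large $\lambda$, and it is comparable to $M$ at other arbitrarily large $\lambda$. This gives the limits $1/3$ and $1/2$.

*Finiteness of $\omega_*$.* It remains to bound $\omega$ below for $\lambda$ in a compact interval $[0,\lambda_0]$, where $g=0$ at $\lambda=0$. The quotient $\mathcal D/\prod_{i<j}(s_i-s_j)$ is symmetric in the roots. It is an entire function of $\nu$ of order at most $1/3$, and it depends continuously on $\lambda$.

As $\nu\to+\infty$, (12) gives $\mathcal D\sim E_3(s_2-s_1)$, so the quotient is not a polynomial. By Hadamard's theorem it has infinitely many zeros. A zero different from $\pm iq$ persists under small changes of $\lambda$, by Hurwitz's theorem. Thus $\omega$ is locally bounded below, and compactness finishes the proof. ∎

### 2.4. Stabilization on long domains

By (14), as $L\to\infty$,

$$\ell=(1+o(1))\sqrt{\lambda/\Lambda_L}\,\log L,\qquad\text{uniformly for }0<\lambda\le10\Lambda_L.\tag{27}$$

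*Proof of Theorem 2, part 1.* Let $\operatorname{Re}\nu\ge\eta:=\varepsilon\lambda$. Write $\mathcal D/(E_3(s_2-s_1))=Z_0+Z_1$, where $Z_0$ is the value obtained from (12) when $G=0$.

We first bound $Z_0$ from below. By (8), $\operatorname{Im}s_1>c$, $\operatorname{Im}s_2<-c$ and $|\operatorname{Im}s_3|\le c+\rho$. Also $\operatorname{Re}s_1+\operatorname{Re}s_2=\rho$. Adding real and imaginary distances gives

$$|s_3-s_1|+|s_3-s_2|\le|s_1-s_2|+5\rho\le(1+5\rho)|s_1-s_2|.$$

Since $|E_1|,|E_2|\le1$ and $|E_3|=e^{\rho L}$, we get for $L\ge10$

$$|Z_0|\ge1-(1+5\rho)e^{-\rho L}\gtrsim\min(1,\rho L).$$

Now $|P'(s_3)|\ge\sqrt3\,\rho$, and $\rho|P'(s_3)|\ge\eta$ by (9). Hence

$$|P'(s_3)|\,|Z_0|\gtrsim\min(\sqrt\eta,\eta L).\tag{28}$$

Next, (18) gives $G(s)=\int\frac{e^{(\zeta-s)L}-1}{\zeta-s}\,dm(\zeta)$, with $\operatorname{Re}\zeta\le\alpha$ on the support of $m$. Therefore

$$\frac{|G(s)|}{\max(1,|e^{-sL}|)}\lesssim\alpha^2e^\ell\min\Big(L,\frac1{\operatorname{dist}(s,K)}\Big)\lesssim\frac{\lambda(1+\ell)e^\ell}{r(s)}\lesssim\lambda(1+\ell)e^\ell\,\frac{1+|s|}{|P'(s)|}.$$

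For the middle inequality, distinguish $r\ge2C_0\alpha$ from $r<2C_0\alpha$.

By (8) and $s_3=-s_1-s_2$, we have $1+|s_j|\lesssim|s_1-s_2|$ for each $j$. Since $P'(s_j)=\prod_{i\ne j}(s_j-s_i)$, this also gives $|P'(s_3)|\lesssim|P'(s_j)|$. It follows that

$$|P'(s_3)|\,|Z_1|\lesssim\lambda(1+\ell)e^\ell.$$

Combining this with (28), we find

$$|Z_1/Z_0|\lesssim(1+\ell)e^\ell\Big(\sqrt{\lambda/\varepsilon}+\frac1{\varepsilon L}\Big).$$

By (27), $e^\ell\le L^{1-\varepsilon/3}$ for large $L$. The right side therefore tends to zero uniformly. So $\mathcal D\neq0$, and Lemma 2 gives the claim. ∎

Just above the threshold, we find unstable eigenvalues near $\nu=-iq$, where two roots meet at $ic$. This is the frequency at which the group velocity vanishes.

**Lemma 7.** *Consider a sequence of pairs $(\lambda,L)$ with $L\to\infty$ and $0<\lambda\le10\Lambda_L$. Put $\delta=\sqrt{(\log L)/L}$. There are constants $c_1,C_1>0$ and a subsequence along which $\mathcal A$ has an eigenvalue with*

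$$\operatorname{Re}\nu\ge c_1\frac{\min(|B|,\delta)}{L}-C_1\frac{\log L}{L^2}.$$

*Proof.* For small $z$, let $a=ic\sqrt{1+z^2}$. The numbers

$$s_1=a+z,\qquad s_2=-2a,\qquad s_3=a-z$$

are the roots of $P(s)=-\nu$ for $\nu=-\frac23a(1+4z^2)$. We use this labeling whatever the sign of $\operatorname{Re}\nu$.

Let $N$ be a number of modulus one, to be chosen below. As $L\delta_1^2$ runs through $[\log L,\log L+25]$, the phase $cL\sqrt{1-\delta_1^2}$ changes by more than $2\pi$. Between consecutive points $\delta_1\in(2\pi/L)\mathbb N$, it changes by $O(\delta)$. We can therefore choose $\delta_1\in(2\pi/L)\mathbb N$ with $\delta_1\sim\delta$ and

$$\exp\big(-icL\sqrt{1-\delta_1^2}\big)=N+O(\delta).$$

Set $z=i\delta_1+\theta/L$. Locally uniformly in $\theta\in\mathbb C$,

$$E_1=Ne^{-\theta}+O(\delta),\qquad E_3=Ne^{\theta}+O(\delta),\qquad E_2=N^{-2}+O(\delta).$$

At $z=i\delta_1$, the number $\nu$ is imaginary, and $d\nu/dz$ is real and asymptotic to $2\sqrt3\,\delta$. Hence

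$$\operatorname{Re}\nu=(2\sqrt3+o(1))\frac\delta L\operatorname{Re}\theta+O(L^{-2}).\tag{29}$$

By (27), $\alpha=o(\delta)$, so the roots lie outside $K$. By (15), $\sigma_1$ and $\sigma_3$ equal $ic+O(\delta)$, and $\sigma_2=-2ic+O(\delta)$.

On the support of $m_+$ we have $s_1-\zeta\sim i\delta$ and $s_3-\zeta\sim-i\delta$. By (22), up to errors $o(|B|/\delta)+O(\delta)$,

$$R_1=-\frac{B}{i\delta},\qquad R_3=\frac{B}{i\delta},\qquad R_2=0.$$

Put $\gamma=B/(\sqrt3\,\delta)$, which is nonzero. Then (25) becomes

$$\frac{\mathcal D}{-2i\sqrt3\,N}=\sinh\theta+\gamma\,(N-N^{-2}\cosh\theta)+o(|\gamma|)+O(\delta).\tag{30}$$

After passing to a subsequence, one of three cases occurs.

*Case 1: $\gamma\to0$.* Choose $N$ with $N^2=\gamma/|\gamma|$ and $\operatorname{Re}N^3\le0$. By Hurwitz's theorem, (30) has a zero $\theta\to0$. Substituting this zero into (30) gives

$$\theta=|\gamma|(1-N^3)+o(|\gamma|)+O(\delta).$$

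So $\operatorname{Re}\theta\ge|\gamma|/2-O(\delta)$.

*Case 2: $\gamma\to\gamma_*\in\mathbb C\setminus\{0\}$.* Choose $N$ with $\arg(\gamma_*N^{-2})=\pi/4$. For $X=e^\theta$, the limit equation is

$$(1-\gamma_*N^{-2})X^2+2\gamma_*NX-(1+\gamma_*N^{-2})=0.$$

The leading coefficient is nonzero, and the product of the roots has modulus greater than one. So some root has $|X|>1$.

*Case 3: $|\gamma|\to\infty$.* Choose $N^3=i$ and divide (30) by $\gamma$. The limit equation is $\cosh\theta=i$. It has the solution $e^\theta=i(1+\sqrt2)$.

In the last two cases, Hurwitz's theorem gives bounded zeros $\theta$ whose real parts stay above a positive constant. In all three cases, (29) gives the claim. ∎

*Proof of Theorem 2, parts 2 and 3.* It suffices to verify each claim along a subsequence of any given sequence of admissible pairs with $L\to\infty$.

Suppose first that $\lambda\le10\Lambda_L$. Since $(\log L)/L^2=o(\Lambda_L)$, Lemma 7 gives part 3. If also $\lambda\ge(1+\varepsilon)\Lambda_L$, then (23) and (27) give $|B|\ge L^{-1+\varepsilon/3}$ for large $L$. The eigenvalue of Lemma 7 then satisfies $\operatorname{Re}\nu\gtrsim c_1L^{-2+\varepsilon/3}$. This exceeds $\lambda$ for large $L$, which proves part 2.

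Suppose now that $\lambda\ge10\Lambda_L$. By (14), $\ell\ge3\log L$ for large $L$. Hence $\alpha/\beta\gtrsim\min(1,\alpha)\ge e^{-\ell/3}$, and (23) gives $|B|/\beta^2\gtrsim e^{\ell/4}$. By Lemma 6 and (13), there is an eigenvalue with

$$\frac{\operatorname{Re}\nu}{\lambda}\asymp\frac{\xi^2}{\ell\alpha\beta}\ge\frac{(\xi/\beta)^2}{\ell}\gtrsim\frac{e^{\ell/6}}{\ell}\to\infty.$$

Both claims follow in this range.

Together, the three parts give $(1-\varepsilon)^2\Lambda_L\le-\omega_*(L)\le(1+2\varepsilon)\Lambda_L$. ∎

**Remark.** Part 1 goes beyond the energy criterion of [1,7]. Let $(\frac14+\varepsilon)\Lambda_L\le\lambda\le\Lambda_L$. By (22) and (23),

$$g(L-x)=2\operatorname{Re}(Be^{-bx})+o(|B|)\qquad\text{for }0\le x\le1/\alpha.$$

Hence $\|g\|_{L^2}^2\gtrsim|B|^2/\alpha\gtrsim L^{-3}e^{2\ell}$, and (27) gives $\|g\|_{L^2}^2/\lambda\to\infty$. On long domains, the energy criterion therefore fails on asymptotically at least three quarters of the stable range.

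## 3. Instability with a single controller and boundary measurement

We now prove Theorem 3. Fix $L$ and let $\lambda\to\infty$. When $\hat u=u$, the output injection vanishes. So it suffices to find a nonzero solution of

$$(P(\partial)+\mu)f=0,\qquad f(0)=0,\qquad(Tf)(L)=0,\qquad f'(L)=0.$$

The first two conditions say that $f$ is a combination of $\phi_\mu$ and $\phi_\mu'$. With $\nu=\mu+\lambda$, the last two have a nonzero solution exactly when

$$\mathcal D_1:=(T\phi_\mu')(L)\,\phi_\mu'(L)-\phi_\nu(L)\,\phi_\mu''(L)=0.$$

When $|\nu|/\lambda$ is large, the three roots of $P(z)=-\mu$ are the numbers $\sigma_j$. We use (17), the identity $s+G=\sigma+e^{-sL}R$, and partial fractions. These give

$$(T\phi'_\mu)(L)=\sum_i\frac{\sigma_ie^{s_iL}}{P'(s_i)}+Q,\qquad Q=\int\frac{e^{\zeta L}\,dm(\zeta)}{v(\zeta)+\mu}.$$

Consequently,

$$\mathcal D_1=\sum_{i\ne j}\frac{\sigma_j(\sigma_i-\sigma_j)}{P'(s_i)P'(\sigma_j)}\,e^{(s_i+\sigma_j)L}+Q\,\phi_\mu'(L).\tag{31}$$

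Let $h=\int v(\zeta)e^{\zeta L}dm$, which is the real number $(g'''+g'+\lambda g)(L)$. By (20), (26) and dominated convergence,

$$h=\frac{8\lambda^{2/3}}{L}\Big(\operatorname{Re}(e^{-i\pi/3}B)+o(|B|)\Big).$$

Since $g(L)=2\operatorname{Re}B+o(|B|)$, we have $|g(L)|+|h|\gtrsim|B|\asymp M$.

Choose $\xi>0$ so that $\varphi_1:=\xi^{-2}g(L)+i\xi^{-5}h$ has modulus $e$. Then

$$\xi^2\ge|g(L)|/e,\qquad\xi^5\gtrsim M.\tag{32}$$

In particular, $\xi$ grows faster than any power of $\lambda$.

Take $s_1=i\xi+\theta/L$ as in Lemma 6. Then $\mu\sim i\xi^3$, and $\sigma_j-s_j\to0$ by (15). Since $v=O(\lambda)$ on $K$,

$$\xi Q=\xi\Big(\frac{g(L)}\mu-\frac h{\mu^2}\Big)+O(\lambda^2M\xi^{-8})=-i\varphi_1+o(1).$$

In the sum in (31), the terms $(1,2)$ and $(2,1)$ add up to $(1+o(1))e^{(s_1+s_2)L}/P'(s_3)$. The other terms are exponentially smaller, because $\operatorname{Re}s_3\sim-\frac{\sqrt3}{2}\xi$ and $\operatorname{Re}s_2\sim\frac{\sqrt3}{2}\xi$. Likewise, $\phi_\mu'(L)\sim s_2e^{s_2L}/P'(s_2)$. Hence

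$$P'(s_3)e^{-s_2L}\mathcal D_1=e^{i\xi L}e^\theta+\kappa_1\varphi_1+o(1)$$

for a constant $\kappa_1$ of modulus one. By Rouché's theorem, there is a zero with $\operatorname{Re}\theta=1+o(1)$. At this zero $\operatorname{Re}\mu\sim3\xi^2/L$, and (32) gives both bounds of Theorem 3. ∎

## 4. Conclusion

The boundary condition omitted in pseudo-backstepping limits the performance of the feedback. At every length, large damping destabilizes the linearized plant, although that plant is dissipative without control. With two controllers, the omitted trace at $x=L$ gives the leading term of the growth rate. On long domains, this design achieves essentially the nominal rate $\lambda$ up to $2\sqrt3(\log L/L)^2$ and is unstable beyond that value, apart from a window of relative width $o(1)$.

We have not determined whether the stabilizing values of $\lambda$ form an interval for each fixed $L$. The best decay rate with a single controller also remains open.

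## References

[1] A. Batal and T. Özsarı. Output feedback stabilization of the linearized Korteweg–de Vries equation with right endpoint controllers. *Automatica* 109 (2019). arXiv:1804.05682.

[2] E. Cerpa and J.-M. Coron. Rapid stabilization for a Korteweg–de Vries equation from the left Dirichlet boundary condition. *IEEE Trans. Automat. Control* 58 (2013).

[3] J.-M. Coron and Q. Lü. Local rapid stabilization for a Korteweg–de Vries equation with a Neumann boundary control on the right. *J. Math. Pures Appl.* 102 (2014). arXiv:1311.4031.

[4] K.-J. Engel and R. Nagel. *One-Parameter Semigroups for Linear Evolution Equations.* Springer, 2000.

[5] S. Marx and E. Cerpa. Output feedback stabilization of the Korteweg–de Vries equation. *Automatica* 87 (2018). arXiv:1609.06096.

[6] J. Niu and S. Xiang. Stability of a Korteweg–de Vries equation close to critical lengths. arXiv:2603.27605, 2026.

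[7] T. Özsarı and A. Batal. Pseudo-backstepping and its application to the control of Korteweg–de Vries equation from the right endpoint on a finite domain. *SIAM J. Control Optim.* 57 (2019). arXiv:1801.07206.

[8] T. Özsarı and K. C. Yılmaz. Stabilization of higher order Schrödinger equations on a finite interval: Part II. *Evol. Equ. Control Theory* 11 (2022). arXiv:2102.02095.

[9] L. Rosier. Exact boundary controllability for the Korteweg–de Vries equation on a bounded domain. *ESAIM Control Optim. Calc. Var.* 2 (1997), 33–55.

[10] A. Smyshlyaev and M. Krstic. Closed-form boundary state feedbacks for a class of 1-D partial integro-differential equations. *IEEE Trans. Automat. Control* 49 (2004).
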